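# On Influence Functions as Lower Bounds for Subgroup Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence of a group of training points is a first-order prediction of what removing the group does to a model, and in practice it is usually too small. It is not a lower bound, however. Even in ridge regression, removing points that each have positive influence on a test prediction can move that prediction arbitrarily far down. Does a large influence at least guarantee that *some part* of the group has a large effect? In this paper, we determine exactly what it guarantees. The influence of a point is the product $a_ir_i$ of its similarity to the test point and its residual. For a group of positively influential points, form the matrix with entries $\min(a_ir_j,a_jr_i)$. Its trace is the influence of the group. We prove that some subgroup always has an effect at least as large as its top eigenvalue, and that no better bound follows from the $a_i$ and $r_i$. We also prove that the influence of any group in $d$ dimensions is exactly the sum of the effects of at most $d$ partial removals. These results require nothing of the data distribution, group size, leverages or regularization strength. They describe retraining for ridge regression, and the one-step Newton approximation for models such as logistic regression.

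## 1 Introduction

Influence functions are often used to flag a group of training points as responsible for a prediction or a conclusion. Koh, Ang, Teo and Liang (2019) found that the influence of a large group usually *underestimates* the effect of removing it, and suggested treating it as an approximate lower bound. For test predictions, they proved underestimation of the Newton approximation when the group consists of copies of one point. They also showed that it fails for general groups, where even the sign can be wrong.

In many applications, however, the flagged group need not be removed as a whole. An auditor asks whether *any* small set of points overturns a conclusion, and a contributor can withhold *any* portion of their data. Suppose we remove a highly influential group and nothing happens. Was the influence a false alarm, or must a comparable effect be present in one of its subgroups?

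In this paper, we first answer this question with an exact formula. For a group of positively influential points, we define a matrix $K$ from quantities already computed when evaluating influence. The predicted effect is $\operatorname{tr}K$, and the effect guaranteed for some subgroup is $\lambda_{\max}(K)$. Such a subgroup can be found by a sequence of at most as many convex quadratic programs as there are points in the group. The guarantee is optimal for every $K$: there are datasets on which *all* nonempty subgroups have effect arbitrarily close to $\lambda_{\max}(K)$.

How much of the predicted effect can be lost? We show that influence exceeds the best subgroup effect by a factor of at most
$$\min\Bigl\{d,\ 1+\tfrac14\ln\kappa\Bigr\},$$
where $d$ is the number of features and $\kappa$ is the spread of the ratios $a_i/r_i$ within the group. Both terms are sharp. Even when the ratios vary by a factor of a million, more than a fifth of the predicted effect is realized. The bound $d$ comes from an identity that expresses influence as a sum of at most $d$ finite effects. A related argument splits every group of positively influential points into at most $d$ parts, each of which is underestimated.

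Finally, we apply these results to robustness audits and to adding data. In the second setting, the harmonic mean of the best removal effect and the best duplication effect is always at least $\lambda_{\max}(K)$.

## 2 Background and problem setup

We have $n$ training points with features $x_i\in\mathbb R^d$ and losses $\phi_i(\theta^\top x_i)$. Each $\phi_i$ is twice continuously differentiable with $\phi_i''>0$, which covers ridge and logistic regression. Given removal weights $w\in[0,1]^n$ and $\lambda>0$, let
$$\hat\theta(\mathbf 1-w)=\arg\min_\theta\ \sum_{i=1}^n(1-w_i)\,\phi_i(\theta^\top x_i)+\frac\lambda2\|\theta\|_2^2,\qquad \hat\theta=\hat\theta(\mathbf 1).$$
The *actual effect* of $w$ on a test prediction is
$$\mathcal I^*(w)=x_{\rm test}^\top\bigl(\hat\theta(\mathbf 1-w)-\hat\theta\bigr).$$
We identify a set of points with its indicator vector. A *partial removal* of a group $W$ is any $w\in[0,1]^n$ supported in $W$.

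### 2.1 Influence functions

Let $c_i=\phi_i''(\hat\theta^\top x_i)$ and $H=\lambda I+\sum_i c_ix_ix_i^\top$, and define
$$v_{\rm test}=H^{-1/2}x_{\rm test},\qquad v_i=\pm\sqrt{c_i}\,H^{-1/2}x_i,\qquad r_i=\pm\frac{\phi_i'(\hat\theta^\top x_i)}{\sqrt{c_i}},\qquad a_i=v_{\rm test}^\top v_i .$$
We use the same sign in $v_i$ and $r_i$, chosen so that $a_i\ge0$. We call $a_i$ the *similarity* and $r_i$ the *residual* of point $i$. The influence and the one-step Newton approximation (Pregibon, 1981) are
$$\mathcal I(w)=\sum_i w_ia_ir_i,\qquad \mathcal I^{\rm Nt}(w)=v_{\rm test}^\top\Bigl(I-\sum_i w_iv_iv_i^\top\Bigr)^{-1}\sum_i w_ir_iv_i .$$

Fix a group $W$. Let $P=(v_i^\top v_j)_{i,j\in W}$ be its block of the hat matrix, and let $G=I-P$. Since $\sum_{i\in W}v_iv_i^\top\prec I$, we have $0\prec G\preceq I$. For $S\subseteq W$, the standard deletion formula (Lemma 1) reads
$$\mathcal I^{\rm Nt}(S)=a_S^\top G_S^{-1}r_S,\tag{1}$$
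where $G_S$ is the principal submatrix on $S$. We study the *best subgroup effect*
$$\mathcal M(W)=\max_{S\subseteq W}\mathcal I^{\rm Nt}(S).$$

A group is *positive* if $a_ir_i>0$ for each of its points. Lower bounds for an arbitrary group follow by passing to its positive part $W_+$, since $\mathcal M(W)\ge\mathcal M(W_+)$ and $\mathcal I(W_+)\ge\mathcal I(W)$. Decreases in the prediction are handled by negating $x_{\rm test}$.

Our lower bounds apply as follows.

- *Ridge regression.* Here $\mathcal I^{\rm Nt}=\mathcal I^*$, so they are statements about retraining. They also hold for $\lambda=0$ if the design keeps full column rank after $W$ is removed.
- *Other losses.* Like Koh et al., we analyze $\mathcal I^{\rm Nt}$. To bound $\mathcal I^*$, one subtracts the Newton error, for which see Koh et al. (2019) and Rubinstein and Hopkins (2026). This term cannot be dropped (Appendix A).
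- *Test loss.* Lower bounds on increases carry over to any convex differentiable evaluation function $f$ by taking $x_{\rm test}=\nabla f(\hat\theta)$, because $f$ lies above its tangent plane.

### 2.2 Relation to prior work

The closest result is Proposition 4 of Koh et al. (2019), on copies of a single point. Hu et al. (2024) identified *cancellation*, in which two positively influential points have less effect together than one has alone. They proved that an adaptive greedy method copes with it for subsets of size two under a specific label model. We determine how much cancellation can cost for groups of any size and arbitrary labels.

Broderick et al. (2020) use influence to approximate worst-case data dropping. Huang et al. (2024) show that this can miss real sensitivity. They set false alarms aside because a refit detects them, but a refit does not tell us about the subgroups of the flagged set.

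Existing general guarantees compare influence with the actual effect through an additive remainder (Giordano et al., 2019; Rubinstein and Hopkins, 2026; Weiner et al., 2027). In particular, the ACRE algorithm of Rubinstein and Hopkins (2024) bounds the worst-case effect from both sides on every least-squares dataset. Its remainder depends on the inverse of the retained Hessian, and it is proved small under assumptions on the distribution and the number of removals. Our bounds are one-sided but multiplicative, and they do not degrade as the retained Hessian approaches singularity. Choi et al. (2026) split a group into clusters whose *influences* sum to its influence, whereas the summands in our decomposition are finite removal effects.

We borrow several ideas from linear algebra. Matrices with nonnegative principal minors are semimonotone, and symmetric semimonotone matrices are copositive (Cottle et al., 1992; Tsatsomeros and Wendler, 2019). Lemma 3 is a constructive version of that chain of implications, adapted to our problem. The matrix $K$ is a Green's, or single-pair, matrix (Gantmacher and Krein, 2002). The weights in our sharpness example are those that compute the magnitude of a subset of the line (Leinster and Willerton, 2013). The independence statement in Lemma 5 is standard in the theory of root systems (Humphreys, 1972). We prove everything that we use.

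## 3 Accuracy of influence functions on constructed groups

What can happen once the similarities and residuals are fixed? Every matrix $0\prec G\prec I$ is compatible with them in some ridge regression (Lemma 2). Take two points with $a=(1,4)$ and $r=(4,1)$, so that each has influence 4 and the pair has influence 8. Table 1 evaluates (1) for three choices of $G$.

| $G_{11}=G_{22}$ | $G_{12}$ | Remove point 1 | Remove point 2 | Remove both |
|---|---|---|---|---|
| $1$ | $0$ | $4$ | $4$ | $8$ |
| $0.5$ | $0.4$ | $8$ | $8$ | $-280/9$ |
| $0.8$ | $0.2$ | $5$ | $5$ | $5$ |

*Table 1: Actual effects for identical similarities and residuals. The first and last rows are limits of realizable datasets.*

In the second row, the effect of the pair has the wrong sign, and it can be made arbitrarily negative (Appendix A). But strong interactions require high leverage, which enlarges the effects of the individual points. The third row balances these two mechanisms. We will see that no dataset can push all three effects below 5.

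## 4 Theoretical analysis

For a positive group $W$, define
$$K=\bigl(\min(a_ir_j,\ a_jr_i)\bigr)_{i,j\in W},\qquad \Lambda(W)=\lambda_{\max}(K).$$
The matrix $K$ is positive semidefinite (Lemma 4), and its trace is $\mathcal I(W)$. In Table 1, its eigenvalues are 5 and 3.

We show that $\Lambda(W)$ bounds the best subgroup effect from below (Section 4.1) and that it is the optimal such bound (Section 4.2). We then compare subgroup effects with influence, first in arbitrary dimension (Section 4.3) and then in terms of the dimension (Section 4.4). Proofs are in Appendix B.

### 4.1 Bounding the effect of the best subgroup

Since $K$ has positive entries, it has a positive unit eigenvector $z$ with eigenvalue $\Lambda(W)$. Let $h=z^\top Pz\in[0,1)$ be the leverage of the group along $z$.

**Proposition 1.** *Every positive group $W$ contains a subgroup $S$ with*
$$\mathcal I^{\rm Nt}(S)\ \ge\ \frac{\Lambda(W)}{1-h}\ \ge\ \Lambda(W).$$
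*Given $z$, such a subgroup can be found by solving at most $|W|$ nonnegative least-squares problems.*

If $W$ consists of copies of one point, then $K$ has rank one, $\Lambda(W)=\mathcal I(W)$, and $h$ is the total leverage of the copies. The middle expression is then exactly the formula in Proposition 4 of Koh et al. Proposition 1 extends that formula, as a lower bound, to every positive group.

### 4.2 Characterizing what influence can guarantee

Could another function of the similarities and residuals certify more? The next result rules this out for every value of $(a,r)$.

**Proposition 2.** *Let $a,r\in(0,\infty)^m$ and $\lambda,\varepsilon>0$. There is a ridge regression in $\mathbb R^m$ with regularization $\lambda$, a test point, and a group $W$ with similarities $a$ and residuals $r$, such that*
$$|\mathcal I^*(S)-\Lambda(W)|\le\varepsilon\qquad\text{for every nonempty }S\subseteq W.$$

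Taking the infimum over datasets of any dimension with the given $(a,r)$, Propositions 1 and 2 give
$$\mathcal I(W)=\operatorname{tr}K,\qquad\qquad \inf\mathcal M(W)=\lambda_{\max}(K).\tag{2}$$
For a group with influences of both signs, the infimum is $\Lambda(W_+)$.

The worst case is complete redundancy: removing any one point does as much as removing them all. On these datasets, the sum of the exact leave-one-out effects is about $m\Lambda(W)$. It overstates the best subgroup effect by a factor of $m$, even when $a=r$ and influence is essentially exact. Correcting each influence for leverage therefore gives up the dimension-free guarantee that we prove next.

### 4.3 The relationship between influence and subgroup effects in any dimension

Define the *spread* of a positive group as
$$\kappa=\frac{\max_{i\in W}a_i/r_i}{\min_{i\in W}a_i/r_i}.$$

**Corollary 1.** *Every positive group satisfies*
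$$\mathcal M(W)\ \ge\ \Lambda(W)\ \ge\ \frac{\mathcal I(W)}{1+\frac14\ln\kappa}.$$

A few extreme ratios can make $\kappa$ large, but they cannot lower $\Lambda$, which is nondecreasing as points are added to a positive group.

The subgroup in Proposition 1 depends on $P$. If partial removal is allowed, a closed-form choice that ignores $P$ achieves at least half of the optimal guarantee.

**Proposition 3.** *Let $W$ be positive and $\tau>0$. For $i\in W$, set $w_i=2\min(\tau a_i,r_i)/(\tau a_i+r_i)$. Then*
$$\mathcal I^{\rm Nt}(w)\ \ge\ V(\tau):=\sum_{i\in W}\min\bigl(\tau a_i^2,\ r_i^2/\tau\bigr),\qquad\text{and}\qquad \max_{\tau>0}V(\tau)\ge\tfrac12\Lambda(W).$$

Any partial removal can be rounded to a subgroup whose effect is at least as large (Lemma 1), although the rounding does use $P$.

### 4.4 The relationship between influence and subgroup effects in $d$ dimensions

The datasets in Proposition 2 use one dimension per point. Complete redundancy is more limited when the features of $W$ span a smaller space. Write $\operatorname{rank}(W)\le d$ for the dimension of that span.

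**Proposition 4.**

1. *For every group $W$, positive or not, there are $N\le\operatorname{rank}(W)$ partial removals $w^1,\dots,w^N$ of $W$ such that*
$$\mathcal I(W)=\mathcal I^{\rm Nt}(w^1)+\dots+\mathcal I^{\rm Nt}(w^N).$$
*Each is found by one convex quadratic program. In ridge regression, they do not depend on the labels.*
2. *Every positive group $W$ can be partitioned into $N\le\operatorname{rank}(W)$ subgroups $S_1,\dots,S_N$ such that $\mathcal I^{\rm Nt}(S_k)>\mathcal I(S_k)$ for every $k$.*

*In both parts, if $a_i\ge\gamma\|v_{\rm test}\|_2\|v_i\|_2$ for all $i\in W$ and some $\gamma>0$, then also $N\le\gamma^{-2}$.*

For ridge regression, the first part writes the influence, which is a derivative, as a sum of at most $d$ retraining effects with no error term. The second part says that underestimation always holds after the group is cut into at most $d$ pieces, however many points it has.

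**Corollary 2.** *Every positive group satisfies*
$$\mathcal I(W)\le\min\Bigl\{\operatorname{rank}(W),\ 1+\tfrac14\ln\kappa\Bigr\}\,\mathcal M(W).$$
*Conversely, for every $d\ge2$ and $\kappa>1$, there are ridge regressions in $\mathbb R^d$ with positive groups of spread $\kappa$ for which $\mathcal I(W)/\mathcal M(W)$ is arbitrarily close to*
$$1+(d-1)\tanh\frac{\ln\kappa}{4(d-1)}.\tag{3}$$

Expression (3) tends to $d$ as $\kappa\to\infty$ and to $1+\frac14\ln\kappa$ as $d\to\infty$, so both terms are sharp. The same examples show that $d$ pieces can be necessary in each part of Proposition 4. The ratio can approach $d$ even when the individual leverages and the fraction $|W|/n$ are arbitrarily small and $\lambda$ dominates the data Hessian.

## 5 Applications of the subgroup bound

**Robustness audits.** Let $W$ consist of the $k$ points with the largest positive influence on a regression coefficient. If $\Lambda(W)$ exceeds the change needed to overturn a conclusion, then some set of at most $k$ points overturns it, and Proposition 1 finds one. This is true whatever happens when $W$ itself is removed. When similarities and residuals look Gaussian, the guarantee retains most of the predicted effect.

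**Corollary 3.** *Consider a sequence of problems with scales $\sigma_n,\sigma_n'>0$. Suppose the empirical distribution of $(a_i/\sigma_n,\ r_i/\sigma_n')$ converges, weakly and in second moments, to the law of $(|Z_1|,Z_2)$, where $Z_1,Z_2$ are independent standard normals. Fix $t\ge0$ and let $W_n=\{i:a_ir_i>t\sigma_n\sigma_n'\}$. Then*
$$\liminf_{n\to\infty}\ \frac{\Lambda(W_n)}{\mathcal I(W_n)}\ \ge\ \frac23 .$$

The hypothesis concerns only a two-dimensional scatter plot. It allows any dimension and any pattern of leverage.

**Adding training points.** Koh et al. remark that influence tends to overestimate the effect of adding data. The two biases are linked. Let
$$\mathcal A_N(W)=\max_{S\subseteq W}\ \bigl(-\mathcal I^{\rm Nt}(-N\mathbf 1_S)\bigr)$$
be the largest decrease in the prediction obtained by adding $N$ extra copies of a subgroup.

**Corollary 4.** *For every positive group and $N\ge1$, both $\mathcal M(W)$ and $\mathcal A_N(W)$ are positive, and*
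$$\frac1{\mathcal M(W)}+\frac1{\mathcal A_N(W)}\ \le\ \frac{1+1/N}{\Lambda(W)}.$$
*Equality holds when $W$ is a single point.*

For $N=1$, the harmonic mean of the two effects is at least $\Lambda(W)$. A group that is nearly as resistant to removal as (2) permits must be vulnerable to duplication: as $\mathcal M(W)$ approaches $\Lambda(W)$, the lower bound on $\mathcal A_N(W)$ approaches $N\Lambda(W)$.

## 6 Discussion

The similarities and residuals behind a group's influence generally give no lower bound on the effect of the whole group. They do give one for its best subgroup, and we have found it exactly: the trace of $K$ is replaced by its top eigenvalue. This loses at most a factor of $\min\{d,1+\frac14\ln\kappa\}$ once the dimension is also taken into account.

The guarantee is necessarily one-sided, since scaling $G$ down enlarges every effect without changing any influence. It also does not explain why whole groups are so often underestimated on real data, and we have not evaluated it experimentally.

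Two questions remain. Is (3) the exact worst case when $d$ and $\kappa$ are both fixed? Corollary 2 determines that worst case within a factor of $\coth1<1.32$. And what replaces $K$ in multiclass models, where the Hessian of a single point no longer has rank one?

## A Counterexamples

**Subgroups are necessary.** Suppose $a$ and $r$ are positive and not parallel. Then $q=a/\|a\|_2-r/\|r\|_2$ satisfies $(q^\top a)(q^\top r)<0$. By Lemma 2, $G=(2I+tqq^\top)^{-1}$ is realizable for every $t\ge0$. It gives
$$\mathcal I^*(W)=2a^\top r+t(q^\top a)(q^\top r)\ \to\ -\infty\qquad(t\to\infty).$$

**The Newton error is necessary for logistic regression.** Let $\phi(t)=\ln(1+e^{-t})$, $x_1=(1,0)$, $x_2=(1,1)$ and $W=\{2\}$. Put $s=-\phi'(\hat\theta_1+\hat\theta_2)>0$. Stationarity gives
$$\lambda\hat\theta_1+\phi'(\hat\theta_1)=s=\lambda\hat\theta_2 .$$
The retrained model is $(\theta',0)$ with $\lambda\theta'+\phi'(\theta')=0$, so $0<\theta'<\hat\theta_1$.

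Let $c=\phi''(\hat\theta_1)$, and let $\bar c$ be the average of $\phi''$ over $[\theta',\hat\theta_1]$. Since $\phi''$ is strictly decreasing on $(0,\infty)$, we have $c<\bar c$. The Newton step and the actual change in parameters are, respectively,
$$-s\Bigl(\frac1{\lambda+c},\ \frac1\lambda\Bigr)\qquad\text{and}\qquad -s\Bigl(\frac1{\lambda+\bar c},\ \frac1\lambda\Bigr).$$
Choose $c'\in(c,\bar c)$ and $x_{\rm test}=(-\lambda-c',\ \lambda)$. Then $\mathcal I^{\rm Nt}(W)>0>\mathcal I^*(W)$. By (1), the influence of a single point has the sign of its Newton approximation. So $W$ is a positive group whose only nonempty subgroup has a negative actual effect.

## B Proofs

### B.1 Notation and preliminaries

The vectors $a,r$ and the matrices $P,G,K$ are indexed by $W$. Inequalities between vectors are entrywise. For positive groups, we write $\mu_i=a_ir_i$ and $s_i=a_i/r_i$.

**Lemma 1.** *Let $w\le\mathbf 1$ have support $S\subseteq W$, and let $\Omega=\operatorname{diag}(w_S)$. Then*
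$$\mathcal I^{\rm Nt}(w)=a_S^\top(\Omega^{-1}-P_S)^{-1}r_S.\tag{4}$$
*Moreover, every partial removal $w$ of $W$ satisfies $\mathcal I^{\rm Nt}(w)\le\mathcal M(W)$.*

*Proof.* Let $B$ have rows $v_i^\top$ for $i\in S$, so that $P_S=BB^\top$ and $a_S=Bv_{\rm test}$. The matrix $I-B^\top\Omega B$ is positive definite and has the same determinant as $I-\Omega P_S$. Hence $\Omega^{-1}-P_S$ is invertible, and (4) follows from
$$B^\top\Omega\,(\Omega^{-1}-BB^\top)=(I-B^\top\Omega B)\,B^\top .$$

For the second claim, fix all weights except $w_i=t$. Put $A=I-\sum_{j\ne i}w_jv_jv_j^\top$ and $g=\sum_{j\ne i}w_jr_jv_j$. The Sherman–Morrison formula gives
$$\mathcal I^{\rm Nt}(w)=v_{\rm test}^\top A^{-1}g+\frac{t}{1-t\,v_i^\top A^{-1}v_i}\,\bigl(r_i+v_i^\top A^{-1}g\bigr)\,v_{\rm test}^\top A^{-1}v_i .$$
The denominator is positive on $[0,1]$, so this expression is monotone in $t$. We can therefore move the weights to $\{0,1\}$ one at a time without decreasing it. ∎

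**Lemma 2.** *Let $a\in[0,\infty)^m$, $r\in\mathbb R^m$, $\lambda>0$ and $0\prec G\prec I$. Some ridge regression with $m$ points in $\mathbb R^m$ and some test point realize $(a,r,G)$, with $W$ the whole training set.*

*Proof.* Let $P=I-G$ and $\phi_i(t)=\frac12(t-y_i)^2$. Take the symmetric invertible design $X=(\lambda PG^{-1})^{1/2}$. Then $H=X^2+\lambda I=\lambda G^{-1}$ and $XH^{-1}X=P$. The labels $y=-G^{-1}r$ give residuals $X\hat\theta-y=(P-I)y=r$. The test point $x_{\rm test}=HX^{-1}a$ gives similarities $XH^{-1}x_{\rm test}=a$. ∎

### B.2 Bounding the effect of the best subgroup

We first prove an inequality for arbitrary positive definite matrices.

**Lemma 3.** *Let $a,r$ be positive vectors, let $Q$ be symmetric positive definite, and let $z\ge0$ be nonzero. There is a nonempty set $S$ with*
$$a_S^\top Q_S^{-1}r_S\ \ge\ \frac{z^\top Kz}{z^\top Qz}.$$

*Proof.* We write $z$ as a positive combination of solutions to nonnegative least-squares problems. Set $z^1=z$. Given $z^k\ne0$ with support $U_k$, let
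$$p^k=\arg\min\bigl\{\tfrac12p^\top Qp-a^\top p\ :\ p\ge0,\ \operatorname{supp}p\subseteq U_k\bigr\},\qquad S_k=\operatorname{supp}p^k .$$
The optimality conditions are
$$(Qp^k)_i\ge a_i\quad\text{for }i\in U_k,\qquad\text{with equality for }i\in S_k.\tag{5}$$
Since $a>0$, they force $p^k\neq0$. The equalities give $p^k_{S_k}=Q_{S_k}^{-1}a_{S_k}$, so
$$r^\top p^k=a_{S_k}^\top Q_{S_k}^{-1}r_{S_k}.$$

Let $t_k=\min_{i\in S_k}z_i^k/p_i^k>0$ and $z^{k+1}=z^k-t_kp^k$. Then $z^{k+1}\ge0$ and $U_{k+1}\subsetneq U_k$. After at most $|W|$ rounds, we obtain $z=\sum_kt_kp^k$.

Let $\beta=\max_kr^\top p^k>0$. If $k\le l$, then $p^l$ is nonnegative and supported in $U_k$. By (5),
$$\beta\,(p^l)^\top Qp^k\ \ge\ \beta\,a^\top p^l\ \ge\ (a^\top p^l)(r^\top p^k)=\sum_{i,j}p_i^l\,a_ir_j\,p_j^k\ \ge\ (p^l)^\top Kp^k .$$
The first and last expressions are symmetric in $k$ and $l$, so the inequality between them holds for all pairs. Multiplying by $t_kt_l$ and summing gives $\beta\,z^\top Qz\ge z^\top Kz$. Take $S$ to be a set $S_k$ that attains $\beta$. ∎

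**Proof of Proposition 1.** Apply Lemma 3 with $Q=G$ and with $z$ the positive unit eigenvector of $K$. Then $z^\top Kz=\Lambda(W)$ and $z^\top Gz=1-h$, and the claim follows from (1). The proof of the lemma is the algorithm. ∎

### B.3 Characterizing what influence can guarantee

**Lemma 4.** *The matrix $K$ is positive semidefinite. If $E(s)=\int_0^se(u)\,du$ for a nonzero $e\in L^2(0,\infty)$, then*
$$\Lambda(W)\ \ge\ \frac{\sum_{i\in W}r_i^2E(s_i)^2}{\int_0^\infty e(u)^2\,du}.$$

*Proof.* Let $\Phi_i=r_i\mathbf 1_{(0,s_i)}\in L^2(0,\infty)$. Then
$$\langle\Phi_i,\Phi_j\rangle=r_ir_j\min(s_i,s_j)=K_{ij}.$$
Thus $K=TT^*$ for the operator $Te=(\langle\Phi_i,e\rangle)_i=(r_iE(s_i))_i$, and $\Lambda(W)=\|T\|^2$. ∎

**Proof of Proposition 2.** Write $\Lambda=\Lambda(W)$. For $\delta>0$, let
$$G=\frac{K+\delta I}{\Lambda+2\delta}.$$
By Lemma 4, $0\prec G\prec I$, so Lemma 2 provides a dataset that realizes it.

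Order the points so that $s_1\le\dots\le s_m$. Then $K_{ij}=a_ir_j$ for $i\le j$. Consequently, for every nonempty $S$, the matrix $K_S+\delta I-a_Sr_S^\top$ is lower triangular with diagonal entries $\delta$. The matrix determinant lemma gives
$$\delta^{|S|}=\det(K_S+\delta I)\,\bigl(1-r_S^\top(K_S+\delta I)^{-1}a_S\bigr).$$
By (1),
$$\mathcal I^*(S)=(\Lambda+2\delta)\left(1-\frac{\delta^{|S|}}{\det(K_S+\delta I)}\right).$$
The eigenvalues of $K_S$ are nonnegative, and the largest is at least $\min_i\mu_i$. The fraction therefore lies between $0$ and $\delta/(\delta+\min_i\mu_i)$. Taking $\delta$ small completes the proof. ∎

For a group with influences of both signs, use this $G$ on $W_+$ and a separate diagonal block $\frac12I$ on the other points. Each of those points adds $2a_ir_i\le0$ to the effect of any subgroup containing it. This proves the statement following (2).

### B.4 Subgroup effects in any dimension

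**Proof of Corollary 1.** Let $s_-$ and $s_+$ be the smallest and largest of the $s_i$. Apply Lemma 4 with
$$E(s)=\begin{cases}s/\sqrt{s_-},&s\le s_-,\\ \sqrt s,&s_-\le s\le s_+,\\ \sqrt{s_+},&s\ge s_+.\end{cases}$$
The numerator is $\sum_ir_i^2s_i=\mathcal I(W)$. The denominator is $1+\int_{s_-}^{s_+}\frac{ds}{4s}=1+\frac14\ln\kappa$. Proposition 1 gives the remaining inequality. ∎

**Proof of Proposition 3.** Replacing $(a,r)$ with $(\sqrt\tau\,a,\ r/\sqrt\tau)$ leaves (4) unchanged, so for the first claim we may assume $\tau=1$. Let $b=(a+r)/2$ and $e=(a-r)/2$. Then
$$w_i=1-|e_i|/b_i\in(0,1].$$
With $R=(\Omega^{-1}-P)^{-1}$, formula (4) becomes
$$\mathcal I^{\rm Nt}(w)=b^\top Rb-e^\top Re .$$
Since $P\succeq0$, we have $R\succeq\Omega$, so $b^\top Rb\ge\sum_iw_ib_i^2$. Since $P\preceq I$,
$$e^\top Re=\max_p\bigl\{2e^\top p-p^\top(\Omega^{-1}-P)p\bigr\}\le\sum_i\sup_{p_i}\bigl\{2e_ip_i-(w_i^{-1}-1)p_i^2\bigr\}=\sum_iw_ib_i|e_i| .$$
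Here the terms with $e_i=0$ vanish. Subtracting, we obtain
$$\mathcal I^{\rm Nt}(w)\ge\sum_iw_ib_i(b_i-|e_i|)=\sum_i(b_i-|e_i|)^2=\sum_i\min(a_i,r_i)^2 .$$

For the second claim, return to the original $(a,r)$ and put $\xi_i=\frac12\ln s_i$. Then
$$K_{ij}=\sqrt{\mu_i\mu_j}\,\exp(-|\xi_i-\xi_j|),\qquad V\bigl(\exp(-2\xi)\bigr)=\sum_j\mu_j\exp(-2|\xi-\xi_j|).$$
The matrix $K$ is similar to the matrix with entries $\mu_j\exp(-|\xi_i-\xi_j|)$, so $\Lambda(W)$ is at most the largest row sum of the latter. Direct integration gives
$$\exp(-|x|)=\tfrac12\exp(-2|x|)+\tfrac34\int_{\mathbb R}\exp(-|u|)\exp(-2|x-u|)\,du .$$
Substituting $x=\xi_i-\xi_j$, multiplying by $\mu_j$ and summing over $j$ bounds each row sum by $(\frac12+\frac32)\max_\tau V(\tau)$. ∎

### B.5 Subgroup effects in $d$ dimensions

Both parts of Proposition 4 produce vectors with pairwise nonpositive inner products in an open half-space. The next lemma limits their number.

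**Lemma 5.** *Let $u^1,\dots,u^N$ be nonnegative combinations of $\{v_i\}_{i\in W}$. Suppose $v_{\rm test}^\top u^k>0$ for all $k$, and $(u^k)^\top u^l\le0$ for $k\ne l$. Then $N\le\operatorname{rank}(W)$. If $a_i\ge\gamma\|v_{\rm test}\|_2\|v_i\|_2$ on $W$ with $\gamma>0$, then also $N\le\gamma^{-2}$.*

*Proof.* Any linear relation among the $u^k$ can be written as
$$\sum_{k\in A}\beta_ku^k=\sum_{l\in B}\beta_lu^l,$$
with $A$ and $B$ disjoint and all coefficients positive. The inner product of the two sides is nonpositive, so both sides are zero. Pairing with $v_{\rm test}$ shows that $A$ and $B$ are empty. Hence the $u^k$ are linearly independent, and $N\le\operatorname{rank}(W)$.

Under the additional assumption, the triangle inequality gives $v_{\rm test}^\top u^k\ge\gamma\|v_{\rm test}\|_2\|u^k\|_2$. Therefore
$$N\gamma\le\Bigl\|\sum_k\frac{u^k}{\|u^k\|_2}\Bigr\|_2\le\sqrt N. \qquad ∎$$

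**Proof of Proposition 4, part 1.** Set $b^1=a$. Given a nonzero $b^k$ with $0\le b^k\le a$, define
$$p^k=\arg\min_{0\le p\le b^k}\bigl\{\tfrac12p^\top Gp-a^\top p\bigr\},\qquad u^k=\sum_ip_i^kv_i,\qquad b^{k+1}=b^k-p^k .$$
Since $a^\top b^k>0$, the minimum is negative. Thus $v_{\rm test}^\top u^k=a^\top p^k>0$.

Using $(Gp^k)_i=p_i^k-v_i^\top u^k$, the optimality conditions give
$$p_i^k>0\ \Longrightarrow\ p_i^k\le a_i+v_i^\top u^k,\tag{6}$$
$$p_i^k<b_i^k\ \Longrightarrow\ v_i^\top u^k\le p_i^k-a_i<0.\tag{7}$$
For $l>k$, the vector $p^l$ is supported where $b^{k+1}>0$, so (7) gives $(u^l)^\top u^k\le0$. By Lemma 5, the process stops after $N\le\operatorname{rank}(W)$ rounds, with $N\le\gamma^{-2}$ under the angle assumption. It can stop only when $b^{N+1}=0$, so $\sum_kp^k=a$.

On $S=\operatorname{supp}p^k$, set
$$w_i^k=\frac{p_i^k}{a_i+v_i^\top u^k},$$
and set $w_i^k=0$ elsewhere. By (6), $w^k$ is a partial removal. Its definition says that $(\Omega^{-1}-P_S)p_S^k=a_S$, so (4) gives $\mathcal I^{\rm Nt}(w^k)=r^\top p^k$. Summing over $k$ yields $r^\top a=\mathcal I(W)$.

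The construction never uses $r$. In ridge regression, $a$ and the $v_i$ do not depend on the labels, so neither do the $w^k$. ∎

**Proof of Proposition 4, part 2.** Let $U\subseteq W$ be the nonempty set of points not yet assigned to a part. Consider
$$\Psi(u)=\sum_{i\in U}\Bigl[a_i(v_i^\top u)_++\tfrac12(v_i^\top u)_+^2\Bigr]-\tfrac12\|u\|_2^2 .$$
Since $\sum_{i\in U}v_iv_i^\top\prec I$, this function tends to $-\infty$ as $\|u\|_2\to\infty$, so it has a maximizer $u$. It is positive at small positive multiples of $v_{\rm test}$. Hence $S=\{i\in U:v_i^\top u>0\}$ is nonempty.

The directional derivative of $\Psi$ at $u$ in direction $\xi$ is
$$\xi^\top\Bigl(\sum_{i\in S}(a_i+v_i^\top u)v_i-u\Bigr)+\sum_{i\in U:\ v_i^\top u=0}a_i(v_i^\top\xi)_+\ \le\ 0 .$$
The last sum is nonnegative. So the linear term is nonpositive for every $\xi$, and it must vanish. That is,
$$u=\sum_{i\in S}p_iv_i,\qquad\text{where } p_i=a_i+v_i^\top u>a_i .$$
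It follows that $G_Sp=a_S$. By (1),
$$\mathcal I^{\rm Nt}(S)=r_S^\top p>r_S^\top a_S=\mathcal I(S).$$

Make $S$ the next part and repeat with $U\setminus S$. Every remaining point satisfies $v_j^\top u\le0$. Each later maximizer is a nonnegative combination of these $v_j$, so it has nonpositive inner product with $u$. Also $v_{\rm test}^\top u=a_S^\top p>0$ in every round. Lemma 5 now bounds the number of parts. ∎

**Proof of Corollary 2.** Proposition 4(1) and Lemma 1 give $\mathcal I(W)\le\operatorname{rank}(W)\,\mathcal M(W)$. Corollary 1 gives the other bound.

For the converse, let $q=\kappa^{-1/(2(d-1))}$ and take $d$ points with
$$\mu_1=\mu_d=\frac1{1+q},\qquad \mu_i=\frac{1-q}{1+q}\quad(1<i<d),\qquad a_i=\sqrt{\mu_i}\,q^{-i},\qquad r_i=\sqrt{\mu_i}\,q^{i}.$$
The spread is $\kappa$, and $K_{ij}=\sqrt{\mu_i\mu_j}\,q^{|i-j|}$. A geometric sum gives
$$\sum_{j<i}q^{i-j}\mu_j=\frac q{1+q}\qquad\text{for } i>1,$$
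and the corresponding sum over $j>i$ has the same value for $i<d$. Hence $\sum_jq^{|i-j|}\mu_j=1$ for every $i$. So $(\sqrt{\mu_i})_i$ is a positive eigenvector of $K$ with eigenvalue 1, and $\Lambda(W)=1$ by the Perron–Frobenius theorem.

Meanwhile,
$$\mathcal I(W)=\sum_i\mu_i=1+(d-1)\frac{1-q}{1+q},$$
which equals (3). Proposition 2 supplies datasets with $\mathcal M(W)$ arbitrarily close to 1. ∎

We now verify the remarks following Corollary 2. Let $\kappa\to\infty$ in this example and $\delta\to0$ in the proof of Proposition 2. Each point has influence tending to 1, and each nonempty subgroup has effect tending to 1. Eventually only singletons are underestimated. By Lemma 1, the effects of fewer than $d$ partial removals then cannot sum to $\mathcal I(W)$.

In the same limit, $K\to I$ and $P\to0$, so the data Hessian $X^2=\lambda PG^{-1}$ is negligible relative to $\lambda$. The leverages $P_{ii}$ also tend to zero. Appending points with zero features makes $|W|/n$ as small as desired.

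### B.6 Applications

**Proof of Corollary 3.** The ratio $\Lambda/\mathcal I$ is unchanged by rescaling $a$ or $r$, so assume $\sigma_n=\sigma_n'=1$. Apply Lemma 4 with $E(s)=s/\sqrt{1+s^2}$, for which $\int_0^\infty E'(s)^2\,ds=3\pi/16$. This gives
$$\frac{\Lambda(W_n)}{\mathcal I(W_n)}\ \ge\ \frac{16}{3\pi}\cdot\frac{\sum_{i\in W_n}a_i^2r_i^2/(a_i^2+r_i^2)}{\sum_{i\in W_n}a_ir_i}.$$
As functions of $(a_i,r_i)$, both summands have at most quadratic growth. Including the indicator of $W_n$, they are continuous outside a null set of the limit law. The two sums, divided by $n$, therefore converge to the corresponding expectations.

Use polar coordinates $(\rho,\varphi)$ on the positive quadrant, where $\varphi$ is uniform and independent of $\rho$. Put $\psi=\sin\varphi\cos\varphi$ and $\omega(x)=\mathbb E[\rho^2\mathbf 1\{\rho^2x>t\}]$. The ratio of the sums converges to
$$\frac{\int_0^{\pi/2}\psi^2\,\omega(\psi)\,d\varphi}{\int_0^{\pi/2}\psi\,\omega(\psi)\,d\varphi}\ \ge\ \frac{\int_0^{\pi/2}\psi^2\,d\varphi}{\int_0^{\pi/2}\psi\,d\varphi}=\frac\pi8 .$$
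The inequality holds because $\omega$ is nondecreasing, so $\psi$ and $\omega(\psi)$ have nonnegative covariance under the probability measure proportional to $\psi\,d\varphi$. Finally, $\frac{16}{3\pi}\cdot\frac\pi8=\frac23$. ∎

**Proof of Corollary 4.** By (4),
$$-\mathcal I^{\rm Nt}(-N\mathbf 1_S)=a_S^\top(P_S+I/N)^{-1}r_S .$$
Apply Lemma 3 with $Q=P+I/N$ and the same vector $z$ as in Proposition 1. This gives $\mathcal A_N(W)\ge\Lambda(W)/(h+1/N)$, while Proposition 1 gives $\mathcal M(W)\ge\Lambda(W)/(1-h)$. Adding the reciprocals eliminates $h$ and proves the inequality. For a single point, both bounds are equalities. ∎
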